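# Iteration complexity of the merit function approach to monotone cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a monotone complementarity problem can be solved by minimizing one fixed smooth merit function. For an arbitrary closed convex cone, we give a merit function in closed form that costs two projections. Suppose that the problem has a solution, and that the mapping and its Jacobian are Lipschitz continuous. Then steepest descent with the Armijo rule reduces the infeasibility and the complementarity gap to $\epsilon$ in $O(\epsilon^{-2}\ln^2(1/\epsilon))$ iterations. Given bounds on the data, an accelerated gradient method needs $O(\epsilon^{-3/2})$ gradients, and $O(\epsilon^{-1})$ for an affine mapping. The constants do not depend on the dimension or the cone, and neither strong monotonicity nor strict feasibility is assumed. For gradient steps with bounded stepsizes and sufficient decrease, no second-order cone merit function with a locally Lipschitz gradient improves the exponent 2. The one-parametric class containing the Fischer–Burmeister function needs at least order $\epsilon^{-3}$ such steps in the worst case.

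**Keywords:** second-order cone; merit function; Lipschitz continuity; gradient inequality; iteration complexity

**AMS Subject Classifications:** 90C33; 65K05; 90C60

## 1. Introduction

Complementarity problems are often solved by handing a merit function to a general-purpose minimization code. Let $K\subseteq\mathbb R^n$ be a closed convex cone with dual cone $K^*$, and let $F:\mathbb R^n\to\mathbb R^n$. The cone complementarity problem asks for $x$ such that

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

A *merit function* for $K$ is a non-negative function of $(x,y)$ that vanishes exactly when $x\in K$, $y\in K^*$ and $\langle x,y\rangle=0$. Substituting $y=F(x)$ turns (1) into an unconstrained minimization problem. We consider *monotone* problems, for which $\langle F(x)-F(u),x-u\rangle\ge0$ for all $x,u\in\mathbb R^n$. The cone may contain lines, so free variables and equality constraints are allowed.

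For the second-order cone (SOC)

$$\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\},$$

with Jordan product $x\circ y:=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$ and identity $e=(1,0,\dots,0)^{\rm T}$, a standard family of merit functions is

$$\psi_\tau(x,y):=\tfrac12\big\|[(x-y)^2+\tau(x\circ y)]^{1/2}-(x+y)\big\|^2,\qquad \tau\in(0,4). \tag{2}$$

It goes back to Kanzow and Kleinmichel [12] and was carried over to the SOC in [4]. The value $\tau=2$ gives the Fischer–Burmeister (FB) merit function studied in [6].

With the conjugate gradient method in mind, Chen and Pan [5] proved that $\nabla\psi_\tau$ is globally Lipschitz continuous, with constant $O(1+\tau^{-1})$. Such a constant controls how quickly a descent method makes the gradient small. It does not tell us when (1) has been solved. That requires a lower bound on the gradient away from the solution set.

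Several partial answers are known.

- Ueda and Yamashita [20] bound the number of Levenberg–Marquardt iterations needed for approximate stationarity, and treat the residual under a regularity assumption. Zhao, Zhu and Zhang [22] analyse gradient methods under additional conditions on a gap function.
- For merely monotone problems, Zhu and Marcotte [23] and Solodov and Tseng [19] change the merit function in an outer loop.
- For affine monotone $F$, the Luo–Tseng function [14,3] gives a convex problem. For non-linear $F$ it can have stationary points that are not solutions.
- First-order complexity bounds for reformulations of linear cone programs and of convex–concave saddle point problems are given in [13] and [8].

To our knowledge, no published result bounds the number of gradient steps needed to solve a general non-linear monotone problem (1) with one fixed smooth merit function.

In this article, we obtain such bounds for

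$$\psi:=\tfrac12\phi^2,\qquad \phi(x,y):=\langle x,y\rangle+\sqrt{\langle x,y\rangle^2+\operatorname{dist}(x,K)^2+\operatorname{dist}(y,K^*)^2}. \tag{3}$$

We write

$$\theta(x):=\phi(x,F(x)),\qquad f(x):=\tfrac12\theta(x)^2,$$

and measure accuracy by

$$E(x):=\max\{\operatorname{dist}(x,K),\ \operatorname{dist}(F(x),K^*),\ |\langle x,F(x)\rangle|\}.$$

The complexity bounds use the following assumptions, in which $x_0$ is the starting point.

**(A)** $F$ is monotone and $L_1$-Lipschitz continuous on $\mathbb R^n$. Problem (1) has a solution $x^*$ with $\|(x^*,F(x^*))\|\le R$, and $\|x_0\|\le R$.

**(B)** $F$ is differentiable, and its Jacobian $F'$ is $L_2$-Lipschitz continuous.

The table gives the number of iterations needed to reach $E\le\epsilon$. The constants in the first three rows depend only on $R$, $L_1$ and $L_2$.

| Function | Method | Assumptions | Iterations |
|---|---|---|---|
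| $\psi$ | steepest descent, Armijo rule | (A), (B) | $O(\epsilon^{-2}\ln^2(1/\epsilon))$ |
| $\psi$ | derivative-free descent | (A) | $O(\epsilon^{-2})$ |
| $\psi$ | accelerated gradient, on a ball | (A), (B), constants known | $O(\epsilon^{-3/2})$; $O(\epsilon^{-1})$ if $L_2=0$ |
| any SOC merit function with locally Lipschitz gradient | steepest descent, bounded stepsizes, sufficient decrease | worst case under (A), (B) | $\Omega(\epsilon^{-2})$ |
| $\psi_\tau$ | steepest descent, bounded stepsizes | worst case under (A), (B) | $\Omega(\epsilon^{-3})$ |

Methods that work with $F$ directly reach the order $\epsilon^{-1}$, up to logarithms, for non-linear $F$ as well [7,21], and we do not improve on them. For affine $F$, that order is also accessible through the convex reformulations just mentioned. The new point is that minimizing a single function solves the non-linear problems at these rates.

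The upper bounds rest on one inequality. For every solvable monotone problem with continuously differentiable $F$,

$$\langle\nabla f(x),x-a(x)\rangle\ge 2f(x),$$

where the point $a(x)$ is explicit and stays in a fixed ball around $x^*$. This resembles star-convexity [17], except that the centre moves. It comes from writing $\phi$ as a maximum, in the spirit of the regularized gap function [10], the restricted gap function [16] and the Fitzpatrick function [9]. In our formula the regularization parameter is the value of $\phi$ itself.

In what follows, $\|\cdot\|$ is the Euclidean norm, $\Pi_C$ is the projection onto a closed convex set $C$, and

$$\rho:=\sqrt{1+R^2},\qquad B_r:=\{x\mid\|x-x^*\|\le r\}.$$

## 2. Preliminaries

Put $p(x):=x-\Pi_K(x)$ and $q(y):=y-\Pi_{K^*}(y)$. The following facts are standard consequences of Moreau's decomposition.

**Property 2.1.**

(a) *The mappings $p=\Pi_{-K^*}$ and $q=\Pi_{-K}$ are non-expansive. Moreover, $\nabla\frac12\|p\|^2=p$ and $\nabla\frac12\|q\|^2=q$.*

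(b) *$\langle p(x),x\rangle=\|p(x)\|^2$ and $\langle q(y),y\rangle=\|q(y)\|^2$.*

(c) *For $a\in K$ and $b\in K^*$, we have $\langle a,y\rangle\ge\langle a,q(y)\rangle$ and $\langle b,x\rangle\ge\langle b,p(x)\rangle$.*

For a given pair $(x,y)$, we abbreviate

$$s:=\langle x,y\rangle,\qquad D:=\|p(x)\|^2+\|q(y)\|^2,\qquad N:=\sqrt{s^2+D}.$$

Then $\phi=s+N\ge0$ and

$$D=\phi^2-2s\phi. \tag{4}$$

If $\phi=0$, then $D=0$ and $s\le0$. Since $D=0$ forces $s\ge0$, we get $N=0$. Conversely, $N=0$ gives $\phi=0$. Hence $\phi$ and $\psi$ are merit functions. We define

$$a:=-\frac{q(y)}{\phi}\in K,\qquad b:=-\frac{p(x)}{\phi}\in K^*,\qquad w:=1+\|a\|^2+\|b\|^2, \tag{5}$$

with the convention $a=b=0$ when $\phi=0$. By (4), we have $w\phi=2N$.

The first lemma represents $\phi$ as a maximum, and the second describes $\nabla\psi$.

**Lemma 2.1.** *For all $x,y\in\mathbb R^n$, $a'\in K$ and $b'\in K^*$,*

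$$\phi(x,y)\ge\frac{2\big(\langle x,y\rangle-\langle a',y\rangle-\langle b',x\rangle\big)}{1+\|a'\|^2+\|b'\|^2}.$$

*Equality holds for $(a',b')=(a,b)$.*

*Proof.* If $\phi=0$, the numerator is non-positive and vanishes at $a'=b'=0$. If $\phi>0$, then Property 2.1(c), Young's inequality and (4) give

$$s-\langle a',y\rangle-\langle b',x\rangle\le s+\frac D{2\phi}+\frac\phi2\big(\|a'\|^2+\|b'\|^2\big)=\frac\phi2\big(1+\|a'\|^2+\|b'\|^2\big).$$

By Property 2.1(b), this is an equality at $(a,b)$. $\square$

**Lemma 2.2.** *The function $\psi$ is continuously differentiable, with*

$$\nabla_x\psi=\frac{2\phi}{w}(y-b),\qquad \nabla_y\psi=\frac{2\phi}{w}(x-a),\qquad \langle\nabla_x\psi,x-a\rangle\ge2\psi. \tag{6}$$

*On the ball $\|(x,y)\|\le r$, the function $\phi$ is $2\sqrt{1+r^2}$-Lipschitz continuous and $\nabla\psi$ is $10(1+r^2)$-Lipschitz continuous.*

*Proof.* Let $z=(x,y)$ and $\xi(z):=(s,p(x),q(y))\in\mathbb R^{1+2n}$. Then $N=\|\xi\|$ and $\phi=\xi_1+\|\xi\|$. On the given ball, $\xi$ is $\sqrt{1+r^2}$-Lipschitz continuous, which proves the assertion about $\phi$.

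If $N>0$, Property 2.1(a) yields

$$\nabla\psi(z)=\frac{\phi^2}{N}(y,x)+\frac\phi N\big(p(x),q(y)\big). \tag{7}$$

At a point where $N=0$, the bound $\psi\le2N^2$ shows that $\psi$ is differentiable with zero gradient. Since $w\phi=2N$, the two gradient formulas in (6) follow. As $\langle a,b\rangle\ge0$, Lemma 2.1 gives

$$\langle y-b,x-a\rangle\ge s-\langle a,y\rangle-\langle b,x\rangle=\tfrac12w\phi,$$

which proves the inequality in (6).

Next, let $\Psi(\xi):=\frac12(\xi_1+\|\xi\|)^2$. For $\xi\ne0$, write $\hat\xi=\xi/\|\xi\|$, and let $e_1$ be the first coordinate vector. Then

$$\nabla^2\Psi(\xi)=(e_1+\hat\xi)(e_1+\hat\xi)^{\rm T}+(1+\hat\xi_1)(I-\hat\xi\hat\xi^{\rm T}).$$

This matrix has norm at most 6, and $\nabla\Psi$ is continuous at the origin. So $\nabla\Psi$ is 6-Lipschitz continuous.

By (7), $\nabla\psi(z)=P_z\nabla\Psi(\xi(z))$, where $P_z(\alpha,v):=\alpha(y,x)+v$. On the ball, $\|P_z\|\le\sqrt{1+r^2}$. The first component of $\nabla\Psi(\xi(z))$ lies between $0$ and $4N$, and $N\le r\sqrt{1+r^2}\le1+r^2$. Therefore

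$$\|\nabla\psi(z)-\nabla\psi(z')\|\le6(1+r^2)\|z-z'\|+4(1+r^2)\|z-z'\|.\qquad\square$$

## 3. Main results

We first establish the geometry of $f$, then derive the iteration bounds, and finally prove the lower bounds. From now on, $a(x)$, $b(x)$ and $w(x)$ denote the quantities (5) at $(x,F(x))$.

**Lemma 3.1.** *Let $F$ be monotone, and let $x^*$ solve (1) with $\|(x^*,F(x^*))\|\le R$. Then the following hold for every $x\in\mathbb R^n$.*

(a) *$\|a(x)-x^*\|\le\rho$ and $E(x)\le2\rho^2\theta(x)$.*

(b) *If $F$ is continuously differentiable, then*

$$\langle\nabla f(x),x-a(x)\rangle\ge2f(x). \tag{8}$$

*In particular,*

$$\langle\nabla f(x),x-x^*\rangle\ge2f(x)-\rho\|\nabla f(x)\|,\qquad \|\nabla f(x)\|\ge\frac{2f(x)}{\|x-x^*\|+\rho}. \tag{9}$$

(c) *If (B) holds, then for every $u\in\mathbb R^n$,*

$$f(u)\ge f(x)+\langle\nabla f(x),u-x\rangle-L_2\,\theta(x)\,\|x-a(x)\|\,\|u-x\|^2. \tag{10}$$

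*In particular, $f$ is convex when $F$ is affine.*

*Proof.* Write $y=F(x)$ and $y^*=F(x^*)$. All statements are immediate if $\theta(x)=0$, so let $\theta=\theta(x)>0$.

(a) Monotonicity, the identity $\langle x^*,y^*\rangle=0$ and Property 2.1(c) give

$$s\ge\langle x^*,y\rangle+\langle y^*,x\rangle\ge-\theta\big(\langle a,x^*\rangle+\langle b,y^*\rangle\big).$$

By (4), it follows that

$$\|a\|^2+\|b\|^2=1-\frac{2s}\theta\le1+2\langle a,x^*\rangle+2\langle b,y^*\rangle.$$

Completing the squares yields $\|(a,b)-(x^*,y^*)\|\le\rho$. Consequently $w\le1+(R+\rho)^2\le4\rho^2$, and

$$E(x)\le N=\tfrac12w\theta\le2\rho^2\theta.$$

(b) We have $\nabla f(x)=\nabla_x\psi+F'(x)^{\rm T}\nabla_y\psi$. Monotonicity makes $F'(x)$ positive semidefinite, so (6) gives

$$\langle\nabla f(x),x-a\rangle=\langle\nabla_x\psi,x-a\rangle+\frac{2\theta}w\langle x-a,F'(x)(x-a)\rangle\ge2f(x).$$

Together with (a), this implies (9).

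(c) Keep $a$, $b$ and $w$ fixed at their values at $x$, and put

$$\ell(u):=\langle F(u),u-a\rangle-\langle b,u\rangle.$$

By Lemma 2.1, $\theta(u)\ge2\ell(u)/w$, with equality at $u=x$. Hence

$$f(u)\ge f(x)+\theta\,(\theta(u)-\theta)\ge f(x)+\frac{2\theta}w\big(\ell(u)-\ell(x)\big).$$

By (6), $\nabla f(x)=(2\theta/w)\nabla\ell(x)$. Moreover,

$$\begin{aligned}\ell(u)-\ell(x)-\langle\nabla\ell(x),u-x\rangle={}&\langle F(u)-F(x),u-x\rangle\\&+\langle F(u)-F(x)-F'(x)(u-x),\,x-a\rangle.\end{aligned}$$

The first term on the right is non-negative. The second is at least $-\frac12L_2\|x-a\|\|u-x\|^2$. Since $w\ge1$, we obtain (10). $\square$

The next lemma supplies the matching upper estimates. Define

$$\Lambda(r):=10(1+L_1^2)\big[1+(R+(1+L_1)r)^2\big].$$

**Lemma 3.2.** *Let (A) hold and let $r>0$. Then $\theta$ is $\sqrt{\Lambda(r)}$-Lipschitz continuous on $B_r$. For $x,u\in B_r$,*

$$f(u)\le f(x)+\langle\nabla_x\psi,u-x\rangle+\langle\nabla_y\psi,F(u)-F(x)\rangle+\tfrac12\Lambda(r)\|u-x\|^2, \tag{11}$$

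*where the partial gradients are taken at $(x,F(x))$. If (B) also holds, then $\|\nabla f(x)\|\le\sqrt{\Lambda(r)}\,\theta(x)$ and*

$$f(u)\le f(x)+\langle\nabla f(x),u-x\rangle+\tfrac12\big[\Lambda(r)+2L_2\theta(x)\|x-a(x)\|\big]\|u-x\|^2. \tag{12}$$

*Proof.* The mapping $u\mapsto(u,F(u))$ is $\sqrt{1+L_1^2}$-Lipschitz continuous. It sends $B_r$ into the ball of radius $R+(1+L_1)r$ about the origin. Lemma 2.2 therefore gives the Lipschitz constant of $\theta$ and inequality (11). The gradient bound follows from $f=\theta^2/2$ and the continuity of $\nabla f$. To get (12) from (11), use (B) and the bound $\|\nabla_y\psi\|\le2\theta(x)\|x-a(x)\|$ from (6). $\square$

**Lemma 3.3.** *If $F$ is continuous and monotone, and the solution set $S$ of (1) is non-empty and bounded, then every level set of $f$ is bounded.*

*Proof.* Consider the convex function

$$G(x):=\sup_{a'\in K,\ b'\in K^*}\frac{2\big(\langle F(a'),x-a'\rangle-\langle b',x\rangle\big)}{1+\|a'\|^2+\|b'\|^2}.$$

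Monotonicity and Lemma 2.1 give $G\le\theta$. Thus $G$ is finite, and $G\le0$ on $S$.

Conversely, let $G(x)\le0$. Taking $a'=0$ and scaling $b'$ shows that $x\in K$. Taking $b'=0$ gives $\langle F(a'),a'-x\rangle\ge0$ for all $a'\in K$. Replace $a'$ by $x+t(a'-x)$, divide by $t$, and let $t\downarrow0$. This gives $\langle F(x),a'-x\rangle\ge0$ for all $a'\in K$, that is, $x\in S$.

Hence $\{G\le0\}=S$. A finite convex function with one non-empty bounded level set has only bounded level sets [18, Corollary 8.7.1]. The claim follows from $G\le\theta$. $\square$

We now turn to steepest descent. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. While $f_k>0$, set $x_{k+1}=x_k-\alpha_kg_k$, where $\alpha_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that

$$f(x_k-\alpha_kg_k)\le f_k-\tfrac12\alpha_k\|g_k\|^2. \tag{13}$$

This method uses none of the constants in (A) and (B). The level sets of $f$ may be unbounded, so the proof must also control the size of the iterates.

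**Theorem 3.1.** *Let $F$ be monotone and continuously differentiable, and let $x^*$ solve (1) with $\|(x^*,F(x^*))\|\le R$.*

(a) *For every $x_0$ and every $k$ with $f_k>0$,*

$$\|x_k-x^*\|^2+\sum_{j<k}\alpha_jf_j\le\|x_0-x^*\|^2+2\rho^2\ln\frac{f_0}{f_k}. \tag{14}$$

*The method either stops at a solution or satisfies $E(x_k)\to0$.*

(b) *Under (A) and (B), there is a constant $C$, depending only on $R$, $L_1$ and $L_2$, with the following property. For $0<\epsilon\le\frac12$, every iterate with $k\ge C\epsilon^{-2}\ln^2(1/\epsilon)$ satisfies $E(x_k)\le\epsilon$.*

*Proof.* (a) By (9), $g_k\neq0$ whenever $f_k>0$, so the stepsizes are well defined. Suppose $f_{j+1}>0$. The first inequality in (9) gives

$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-4\alpha_jf_j+2\rho\alpha_j\|g_j\|+\alpha_j^2\|g_j\|^2.$$

By (13), we have $\alpha_j\|g_j\|^2\le2(f_j-f_{j+1})$. Hence $\alpha_j^2\|g_j\|^2\le2\alpha_jf_j$, and

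$$2\rho\alpha_j\|g_j\|\le\alpha_jf_j+\rho^2\frac{\alpha_j\|g_j\|^2}{f_j}\le\alpha_jf_j+2\rho^2\ln\frac{f_j}{f_{j+1}}.$$

Substituting these two estimates and summing over $j$ proves (14).

Suppose that $f_k\ge\eta>0$ for all $k$. By (14), the iterates are bounded and $\sum_k\alpha_k<\infty$. By (9), $\|g_k\|$ is bounded away from zero. Since $\nabla f$ is bounded and uniformly continuous on bounded sets, (13) then holds for all stepsizes below a positive threshold independent of $k$. This contradicts $\alpha_k\to0$. Thus $f_k\to0$, and Lemma 3.1(a) gives $E(x_k)\to0$.

(b) In this part, implied constants depend only on $R$, $L_1$ and $L_2$. By Lemma 3.2,

$$\theta_0:=\theta(x_0)\le2\rho\sqrt{\Lambda(2\rho)}=O(1).$$

Let $r\ge1$, and consider a step from a point $x\in B_r$ with $\theta(x)\le\theta_0$. All trial points lie in $B_{r'}$, where $r':=r+\theta_0\sqrt{\Lambda(r)}=O(r)$. By (12), the accepted stepsize satisfies

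$$\alpha\ge\frac1{2M_r},\qquad M_r:=\Lambda(r')+2L_2\theta_0(r+\rho)=O(r^2). \tag{15}$$

Put $\eta:=\epsilon^2/(8\rho^4)$. By Lemma 3.1(a), $f\le\eta$ implies $E\le\epsilon$. Suppose that $f_k>\eta$, and let

$$r^2:=4\rho^2+2\rho^2\ln(f_0/\eta)=O(\ln(1/\epsilon)).$$

By (14), the points $x_0,\dots,x_k$ lie in $B_r$. Using (14) again, together with (15), we get $k\eta/(2M_r)\le r^2$. Therefore

$$k\le\frac{2M_rr^2}\eta=O\big(\epsilon^{-2}\ln^2(1/\epsilon)\big).\qquad\square$$

When the solution set is bounded, the logarithms disappear and arbitrary descent steps may be inserted. This covers the conjugate gradient method with periodic restarts.

**Corollary 3.1.** *Let (A) and (B) hold, and let the solution set be bounded. Let $\{x_k\}$ be any sequence along which $f$ does not increase. Suppose that among any $m$ consecutive iterations, at least one decreases $f$ by at least as much as the Armijo gradient step from the same point. Then*

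$$E(x_k)\le C\sqrt{m/k}\qquad\text{for all }k\ge m.$$

*Here $C$ depends only on $R$, $L_1$, $L_2$ and a radius $r\ge1$ such that $\{f\le f(x_0)\}\subseteq B_r$.*

*Proof.* Such a radius exists by Lemma 3.3. By (9), (13) and (15), each distinguished iteration satisfies

$$f_{k+1}\le f_k-cf_k^2,\qquad c:=\frac1{M_r(r+\rho)^2}.$$

Unless it reaches a solution, it therefore increases $1/f$ by at least $c$. Hence $f_k\le1/(c\lfloor k/m\rfloor)$, and Lemma 3.1(a) applies. $\square$

Derivative-free descent methods, such as that of Geiger and Kanzow [11], move along the negative partial gradient of the merit function with respect to $y$. By (6), this direction is a positive multiple of $a(x)-x$. While $f_k>0$, we accordingly set

$$x_{k+1}=x_k+t_k\big(a(x_k)-x_k\big),$$

where $t_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $f_{k+1}\le(1-t_k)f_k$.

**Theorem 3.2.** *Under (A) alone, the derivative-free method is well defined and its iterates stay in $B_{2\rho}$. With $C_0:=9\rho^2\Lambda(2\rho)$, they satisfy*

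$$E(x_k)\le2\rho^2\sqrt{2C_0/k}\qquad(k\ge1).$$

*Proof.* We have $x_0\in B_{2\rho}$ and $a(x)\in B_\rho$ for all $x$. So all iterates and trial points lie in $B_{2\rho}$.

Let $x=x_k$ and $u=x+t(a(x)-x)$ with $0<t\le1$. Then $\nabla_y\psi$ is a positive multiple of $x-u$, and monotonicity gives $\langle\nabla_y\psi,F(u)-F(x)\rangle\le0$. Since $\|x-a(x)\|\le3\rho$, it follows from (6) and (11) that

$$f(u)\le(1-2t)f_k+\tfrac12C_0t^2.$$

Thus the test is passed whenever $t\le2f_k/C_0$. This threshold is at most 1, because $f_k\le2\rho^2\Lambda(2\rho)$ by Lemma 3.2. Hence $t_k\ge f_k/C_0$ and $f_{k+1}\le f_k-f_k^2/C_0$. We conclude that $f_k\le C_0/k$ and apply Lemma 3.1(a). $\square$

Inequality (10) shows that the non-convexity of $f$ fades as $f$ decreases. We exploit this with proximal stages, as in [2], and carry out each stage by an accelerated scheme of the type given in [1]. Put

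$$\mathcal B:=\{x\mid\|x\|\le2\rho\},\qquad \Lambda:=\Lambda(3\rho),\qquad \gamma:=8\rho L_2.$$

A *stage* starts from a point $x\in\mathcal B$ with $\vartheta:=\theta(x)=\sqrt{2f(x)}>0$. It uses

$$\sigma:=3\gamma\vartheta+\frac{\vartheta^2}{\rho^2},\qquad M:=\Lambda+2\sigma,\qquad m:=\Big\lceil\sqrt{12M/\sigma}\,\Big\rceil,$$

and the function $h(u):=f(u)+\frac\sigma2\|u-x\|^2$. Starting with $u_0=v_0=x$, it computes, for $j=0,\dots,m-1$ and $t_j=2/(j+2)$,

$$\begin{aligned}z_j&=(1-t_j)u_j+t_jv_j,\\ v_{j+1}&=\Pi_{\mathcal B}\Big(v_j-\frac{j+1}{2M}\nabla h(z_j)\Big),\\ u_{j+1}&=(1-t_j)u_j+t_jv_{j+1}.\end{aligned}$$

The first stage starts from $x_0$, and each later stage starts from the point $u_m$ of the preceding one. The method accesses $F$ only through $f$ and $\nabla f$.

**Theorem 3.3.** *Let (A) and (B) hold with known $R$, $L_1$ and $L_2$, and let $0<\epsilon\le1$. The accelerated method finds a point with $E\le\epsilon$ after at most*

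$$C\Big(\frac{1+L_2}{\epsilon}+\frac{\sqrt{L_2}}{\epsilon^{3/2}}\Big)$$

*evaluations of $f$ and $\nabla f$, where $C$ depends only on $R$ and $L_1$.*

*Proof.* The ball $\mathcal B$ lies in $B_{3\rho}$. By Lemma 3.1(a), it contains $a(z)$ for every $z$. Hence (10) and (12) give, for $z,u\in\mathcal B$,

$$\frac{\sigma-\gamma\theta(z)}2\|u-z\|^2\le h(u)-h(z)-\langle\nabla h(z),u-z\rangle\le\frac{\Lambda+\sigma+\gamma\theta(z)}2\|u-z\|^2. \tag{16}$$

If $\theta(z)\le3\vartheta$, the middle expression therefore lies between $0$ and $\frac M2\|u-z\|^2$.

*Step 1: the iterates of a stage.* Let $A_j:=j(j+1)/4$ and $c_j:=(j+1)/2$. Then

$$A_{j+1}=A_j+c_j,\qquad t_j=c_j/A_{j+1},\qquad A_{j+1}t_j^2\le1.$$

Suppose that $\theta(z_j)\le3\vartheta$, and let $\lambda$ be the linearization of $h$ at $z_j$. The point $v_{j+1}$ minimizes $c_j\lambda(v)+\frac M2\|v-v_j\|^2$ over $\mathcal B$, and $u_{j+1}-z_j=t_j(v_{j+1}-v_j)$. So for every $u\in\mathcal B$,

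$$\begin{aligned}A_{j+1}h(u_{j+1})&\le A_j\lambda(u_j)+c_j\lambda(v_{j+1})+\tfrac M2\|v_{j+1}-v_j\|^2\\&\le A_jh(u_j)+c_jh(u)+\tfrac M2\big(\|u-v_j\|^2-\|u-v_{j+1}\|^2\big).\end{aligned}$$

Consequently, if $\theta(z_i)\le3\vartheta$ for all $i<j$, then

$$A_j\big(h(u_j)-h(u)\big)+\tfrac M2\|u-v_j\|^2\le\tfrac M2\|u-x\|^2\qquad(u\in\mathcal B). \tag{17}$$

We prove $\theta(z_j)\le3\vartheta$ by induction. It holds for $z_0=x$. Let $j\ge1$, and assume it for all smaller indices. Apply (17) with $u=x$ at each index $1\le i\le j$. Since $h\ge0$ and $h(x)=\vartheta^2/2$, we obtain

$$h(u_i)\le h(x),\qquad \|v_i-x\|\le\vartheta\sqrt{A_j/M}.$$

In particular, $\theta(u_j)\le\vartheta$. The point $u_j$ is a convex combination of $v_1,\dots,v_j$, and $t_j\sqrt{A_j}\le1$. Hence

$$\|z_j-u_j\|=t_j\|v_j-u_j\|\le2\vartheta/\sqrt M.$$

As $\theta$ is $\sqrt\Lambda$-Lipschitz continuous on $\mathcal B$ and $\Lambda\le M$, we get $\theta(z_j)\le3\vartheta$. Thus (17) holds for $j=m$.

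*Step 2: the decrease in one stage.* Let $\hat u$ minimize $h$ over $\mathcal B$, and put $\Delta:=h(x)-h(\hat u)$. Then $\theta(\hat u)\le\vartheta$. The optimality condition at $\hat u$ and the left inequality in (16) give

$$\|x-\hat u\|^2\le3\Delta/\sigma. \tag{18}$$

By (17), (18) and the choice of $m$, we have $h(u_m)-h(\hat u)\le\Delta/2$. Therefore $f(u_m)\le f(x)-\Delta/2$.

To bound $\Delta$ from below, test the optimality condition at $\hat u$ with $a(\hat u)\in\mathcal B$. By (8),

$$2f(\hat u)\le\langle\nabla f(\hat u),\hat u-a(\hat u)\rangle\le4\rho\sigma\|\hat u-x\|.$$

Combining this with (18) and $\Delta\le f(x)\le\sigma\rho^2/2$, we find

$$f(x)=\Delta+f(\hat u)+\tfrac\sigma2\|\hat u-x\|^2\le\tfrac52\Delta+2\rho\sqrt{3\sigma\Delta}\le6\rho\sqrt{\sigma\Delta}.$$

It follows that

$$f(u_m)\le f(x)-\frac{f(x)^2}{72\rho^2\sigma}. \tag{19}$$

*Step 3: counting.* Consider the stages that start with $\delta<\vartheta\le2\delta$. There are none unless $\delta<3\rho\sqrt\Lambda$, since $\theta\le3\rho\sqrt\Lambda$ on $\mathcal B$. For these stages,

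$$\sigma_\delta\le\sigma\le4\sigma_\delta,\qquad \sigma_\delta:=3\gamma\delta+\delta^2/\rho^2.$$

By (19), there are $O(\rho^2\sigma_\delta/\delta^2)$ of them. Each uses $O(1+\sqrt{\Lambda/\sigma_\delta})$ evaluations. Their total cost is

$$O\Big(\frac{\rho\sqrt\Lambda+\rho^2\gamma}{\delta}+\frac{\rho^2\sqrt{\Lambda\gamma}}{\delta^{3/2}}\Big),$$

with an absolute implied constant. By Lemma 3.1(a), we may stop once $\theta\le\epsilon/(2\rho^2)$. Summing over $\delta=2^i\epsilon/(2\rho^2)$ for $i\ge0$ completes the proof. $\square$

For affine $F$, the order $\epsilon^{-1}$ is optimal among dimension-free bounds. In sufficiently high dimension, a deterministic method needs $\Omega(\epsilon^{-1})$ evaluations of $F$ in the worst case to reach $\|F(x)\|\le\epsilon$. This holds even when $F$ has a skew-symmetric matrix of norm at most 1 and a zero in the unit ball [15,21]. That situation is the case $K=\mathbb R^n$ of (1), where a gradient of $f$ costs a bounded number of evaluations of $F$.

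We finally show that the exponent in Theorem 3.1 cannot be improved by changing the merit function, and that the class (2) falls short of it. For $0<\epsilon\le\frac18$, consider the linear SOC problem

$$K=\mathcal K^n,\qquad F(x)\equiv2\epsilon e,\qquad x_0=e. \tag{20}$$

It satisfies (A) and (B) with $x^*=0$, $R=1$ and $L_1=L_2=0$.

**Theorem 3.4.** *Let $\chi$ be a continuously differentiable merit function for $\mathcal K^n$. For problem (20), put $f_\chi(x):=\chi(x,F(x))$, and suppose that a run started at $x_0$ has $E(x_k)\le\epsilon$.*

(a) *Assume that $\nabla\chi$ is $L$-Lipschitz continuous on the ball of radius 2 about the origin. If the run consists of gradient steps on $f_\chi$ with stepsizes in $(0,\bar\alpha]$ that satisfy (13) for $f_\chi$, then*

$$k\ge\frac1{16\,\bar\alpha L\,\epsilon^2}.$$

(b) *If $\chi=\psi_\tau$ with $\tau\in(0,4)$, and the run consists of gradient steps on $f_\chi$ with arbitrary stepsizes in $(0,\bar\alpha]$, then*

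$$k\ge\frac1{64\,\bar\alpha\,\tau(4-\tau)\,\epsilon^3}.$$

*Proof.* Put $\eta=2\epsilon$. The condition $E(x_k)\le\epsilon$ forces $|\langle x_k,e\rangle|\le\frac12$.

(a) Both $\chi$ and $\nabla\chi$ vanish at the minimizer $(e,0)$, so $f_\chi(x_0)\le L\eta^2/2$. By (13),

$$\|x_{j+1}-x_j\|^2\le2\bar\alpha\big(f_\chi(x_j)-f_\chi(x_{j+1})\big).$$

The Cauchy–Schwarz inequality now gives

$$\tfrac14\le\|x_k-x_0\|^2\le k\bar\alpha L\eta^2.$$

(b) The function $f_\chi$ is invariant under $(x_1,x_2)\mapsto(x_1,-x_2)$, so the iterates stay on the line $\mathbb Re$. On this line,

$$f_\chi(te)=\tfrac12(t+\eta-z)^2,\qquad z:=\sqrt{A^2+\tfrac14\tau(4-\tau)\eta^2},\qquad A:=t+\tfrac{\tau-2}2\eta.$$

For $t\ge\frac12$, we have $A\ge\frac14$ and $t-\eta\le z\le t+\eta$. Moreover,

$$0\le1-\frac Az\le\frac{z^2-A^2}{2A^2}\le2\tau(4-\tau)\eta^2.$$

Hence

$$0\le\frac{\rm d}{{\rm d}t}f_\chi(te)=(t+\eta-z)\Big(1-\frac Az\Big)\le4\tau(4-\tau)\eta^3.$$

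While $t\ge\frac12$, each step lowers $t$ by at most $32\bar\alpha\tau(4-\tau)\epsilon^3$. Since $t$ must fall from 1 to at most $\frac12$, the bound follows. $\square$

**Remark 3.1.** The gradient of $\psi$ is only locally Lipschitz continuous, and this is unavoidable. Let $\chi$ be a merit function for $\mathcal K^1=\mathbb R_+$ whose gradient is globally $L$-Lipschitz continuous, as it is for $\psi_\tau$ by [5]. Take $F\equiv1$. Comparison with the zero $(t,0)$ of $\chi$ gives

$$f_\chi(0)=0<f_\chi(t)\le L/2\qquad(t>0).$$

So $f_\chi$ is not convex. Nor can it satisfy $|f_\chi'(t)|\ge c\,f_\chi(t)/(1+t)$ for all $t>0$ with some $c>0$. Indeed, $f_\chi'$ would then be positive, and $f_\chi$ would grow at least like a multiple of $(1+t)^c$. Thus a globally Lipschitz gradient rules out both an inequality like the second one in (9) and the convexity in Lemma 3.1(c).

**Remark 3.2.** The results have three limitations.

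- The lower bounds of Theorem 3.4 concern bounded stepsizes and do not cover exact line searches.
- We do not know whether the exponent $3/2$ is optimal for methods that access a non-linear problem only through $f$ and $\nabla f$.
- The function $f$ is not comparable to the squared natural residual. For $K=\mathbb R_+$ and $F(x)=x$, it equals $2x^4$ on $K$. We therefore claim no linear local rate, and the bounds are for the measure $E$.
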